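\documentclass[12pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{Equicontinuity of sequential empirical processes under an optimal scale invariant mixing condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
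Asymptotic equicontinuity in $L^Q$ is proved for sequential empirical processes of triangular arrays on $\Z^d$ that need not be strongly mixing. The only dependence assumption is that two groups of $k$ observations at distance $u$ have an $\alpha$-coefficient of at most $K(k/u^d)^a$. Here $a(1/Q-1/p)>1/2$, and the function class has an envelope in $L^p$. Bracketing numbers of any polynomial order are allowed. The assumption is optimal: the exponent cannot be lowered, and $K$ cannot be replaced by any function of $u$ that tends to infinity. For coefficients of order $k^bu^{-da}$ with $a>1$, a dichotomy follows. Tightness holds for all bounded classes with uniform covering numbers $O(\ep^{-D})$ if and only if $b\le a$ or $D<2\lfloor a\rfloor$. The results are applied to the sine process and to changepoint detection.
\end{abstract}

\noindent AMS Classification: Primary 60F17, Secondary 60F05, 60G60\\
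\noindent Keywords: sequential empirical processes, stochastic equicontinuity, bracketing, $\alpha$-mixing, random fields

\section{Introduction}

A uniform central limit theorem (CLT) for an empirical process, and its functional version (FCLT) for the sequential empirical process, rest on asymptotic equicontinuity. For dependent data, the question is how much dependence this property tolerates and whether the answer depends on the size of the function class.

For independent observations the basic bracketing result is due to Ossiander \cite{Oss}. Doukhan, Massart \& Rio \cite{DMR} extended it to $\beta$-mixing sequences, and Palm \& Nagler \cite{PN} treat nonstationary $\beta$-mixing arrays. Under strong mixing, Andrews \& Pollard \cite{AP} proved equicontinuity in $L^Q$ for bounded classes. Mohr \cite{Mohr}, whose main theorem is the starting point here, removed the boundedness assumption. Ben Hariz \cite{BH} weakened the conditions of \cite{AP} for stationary sequences, and Scholze \& Steland \cite{SS} carried the results of \cite{BH} and \cite{Mohr} over to sequential processes of nonstationary arrays. For polynomial mixing rates, all these results for strong mixing require a faster rate when the bracketing numbers grow faster. This trade-off is known to be unnecessary for special classes, such as the quadrants in Euclidean space (Rio \cite{Rio}, B\"ucher \cite{Bue}). For geometric rates, Dedecker, Kroll, Merlev\`ede \& Wendler \cite{DKMW} recently came within logarithmic factors of Ossiander's condition.

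Strong mixing compares the entire past with the entire future. For random fields and point processes one usually has only bounds that grow with the number $k$ of observations compared; see Bolthausen \cite{Bol}, Doukhan \cite{Dou} and Poinas, Delyon \& Lavancier \cite{PDL}. The proofs in \cite{AP} and \cite{Mohr} use such bounds only for $k<Q$. The aim of this paper is to determine which growth in $k$ removes the trade-off and which growth forces it. The dividing line is the scale invariant bound
\[\alpha_k(u)\le K(k/u^d)^a .\]
Under this bound, with an exponent $a$ that depends on moments alone, equicontinuity in $L^Q$ holds for every class with polynomial bracketing numbers, and for somewhat larger classes. The bound says nothing about two full blocks whose distance is comparable to their diameter, so it does not imply strong mixing. If $K$ may grow with $u$, however slowly, the trade-off returns. For strongly mixing arrays the result contains the main theorem of \cite{Mohr} for every $Q\ge4$, with a weaker mixing rate and a weaker entropy condition. It does not contain the results for geometric rates, which allow larger classes.

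Section \ref{Main} gives the definitions, the main theorem and its optimality. Two applications are presented in Section \ref{Appl}, and the proofs in Section \ref{Proofs}.

\section{A uniform CLT and FCLT}\label{Main}

The main result is Theorem \ref{conv}. Corollaries \ref{cor1} and \ref{cor2} are the resulting limit theorems. Theorem \ref{opt} and Corollary \ref{cor3} show that the mixing condition is optimal.

\subsection{Definitions and notations}

Outer expectation $E^*$, asymptotic tightness and weak convergence in spaces $l^\infty(T)$ are understood as in van der Vaart \& Wellner \cite{VW}. Fix $d\in\N$ and put $T_n:=\{1,\dots,n\}^d$; time series correspond to $d=1$. Vectors are compared coordinatewise and measured in the maximum norm $|\cdot|$. The $L^r$-norm of a random variable is $\|\cdot\|_r$.

\begin{definition}[Empirical process]
Let $\{X_{n,t}:t\in T_n,n\in\N\}$ be an array of random variables in a measurable space $\cX$. For measurable $\ph:\cX\to\R$, $s\in[0,1]^d$ and $r\ge1$, put
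\begin{align*}
G_n(s,\ph)&:=n^{-d/2}\sum_{t\in T_n,\,t\le ns}\big(\ph(X_{n,t})-E[\ph(X_{n,t})]\big),\\
\rho_{n,r}(\ph)&:=\Big(n^{-d}\sum_{t\in T_n}E|\ph(X_{n,t})|^r\Big)^{1/r}.
\end{align*}
The non-sequential process is $G_n(\ph):=G_n((1,\dots,1),\ph)$.
\end{definition}

\begin{definition}[Mixing coefficients]
For $\sigma$-algebras $\mathcal U,\mathcal V$ let
\[\alpha(\mathcal U,\mathcal V):=\sup_{A\in\mathcal U,\,B\in\mathcal V}|P(A\cap B)-P(A)P(B)|.\]
Sets $S,S'\subset\Z^d$ are \textit{$u$-separated} if there is a coordinate $i$ with $t'_i-t_i\ge u$ for all $t\in S$, $t'\in S'$. For $k,u\in\N$, let $\alpha_k(u)$ be the supremum of
\[\alpha\big(\sigma(X_{n,t}:t\in S),\sigma(X_{n,t}:t\in S')\big)\]
over all $n$ and all $u$-separated $S,S'\subset T_n$ with $|S|,|S'|\le k$.
\end{definition}

For $d=1$, the usual strong mixing coefficient of the array is $\alpha(u)=\sup_k\alpha_k(u)$. A stationary field $\{X_t:t\in\Z^d\}$ is regarded as the array $X_{n,t}:=X_t$. Brackets are defined as in \cite{AP,Mohr}.

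\begin{definition}[Bracketing number]
For a class $\cF$ and a seminorm $\rho$, $N_{[~]}(\ep,\cF,\rho)$ is the least $N$ with the following property. There are a set of at most $N$ \textit{approximating functions} in $\cF$ and a set of at most $N$ measurable \textit{bounding functions} of seminorm less than $\ep$, such that each $\ph\in\cF$ satisfies $|\ph-\pi\ph|\le\Delta\ph$ for some approximating function $\pi\ph$ and some bounding function $\Delta\ph$.
\end{definition}

\subsection{Main results}

\begin{theorem}[Equicontinuity]\label{conv}
Let $2\le Q<p<\infty$ be real numbers and let $\cF$ be a class of measurable functions $\cX\to\R$. Assume the following.
\begin{enumerate}
\item[\textbf{(B1)}] There are $K<\infty$ and $a$ with $a\big(\frac1Q-\frac1p\big)>\frac12$ such that
\[\alpha_k(u)\le K\Big(\frac{k}{u^d}\Big)^a\quad\text{for all }k,u\in\N.\]
\item[\textbf{(B2)}] $\cF$ has a measurable envelope $F$ with $\sup_n\rho_{n,p}(F)<\infty$, and
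\[\sup_n\log N_{[~]}(\ep,\cF,\rho_{n,1})=o\big(\log^2(1/\ep)\big),\quad\ep\to0.\]
\end{enumerate}
Then there are $C,c>0$ such that for all $n\in\N$ and $\delta>0$
\begin{equation}\label{eq:main}
E^*\Big[\sup_{|s-s'|+\rho_{n,1}(\ph-\psi)<\delta}|G_n(s,\ph)-G_n(s',\psi)|^Q\Big]^{1/Q}\le C(\delta^c+n^{-c}),
\end{equation}
where $s,s'$ range over $[0,1]^d$ and $\ph,\psi$ over $\cF$.
\end{theorem}

\begin{remark}
Theorem 2.5 of \cite{Mohr} concerns $d=1$, even $Q$ and $p=Q(2+\gamma)/2$ with $\gamma>0$. It assumes
\[\sum_{u}u^{Q-2}\alpha(u)^{\frac{\gamma}{2+\gamma}}<\infty,\qquad\int_0^1x^{-\frac{\gamma}{2+\gamma}}N_{[~]}(x,\cF,\rho)^{1/Q}dx<\infty,\]
where $\rho(\ph):=\sup_{n,t}\|\ph(X_{n,t})\|_2$, and that the bounding functions have small moments up to order $p$. It yields $L^Q$-equicontinuity of $G_n(\ph)$ for the distance $d_p(\ph,\psi):=\sup_{n,t}\|(\ph-\psi)(X_{n,t})\|_p$.

For $Q\ge4$ this follows from Theorem \ref{conv}. By monotonicity, the first condition gives $\alpha(u)=O(u^{-a})$ with $a=(Q-1)\frac{2+\gamma}{\gamma}$, while \textbf{(B1)} needs only $a>\frac Q2\cdot\frac{2+\gamma}{\gamma}$. The second condition gives polynomial bracketing numbers for $\cF$, and hence for $\{\ph-\psi:d_p(\ph,\psi)<1\}$. The latter class also has an envelope as in \textbf{(B2)}. Indeed, for brackets of size one, $|\ph-\psi|\le\Delta\ph+\Delta\psi+|\pi\ph-\pi\psi|$, and the right side ranges over finitely many functions with bounded $p$-th moments. For $Q=2$ the critical exponents of the two theorems agree, and the borderline rates admitted in \cite{Mohr} are not covered here.
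\end{remark}

\begin{corollary}[Uniform CLT]\label{cor1}
Assume \textbf{(B1)} and \textbf{(B2)}, and let $\cF$ be totally bounded for $\sup_n\rho_{n,1}$. If the finite dimensional distributions of $\{G_n(\ph)\}$ converge, then this process converges weakly in $l^\infty(\cF)$ to a tight limit. The same holds for $\{G_n(s,\ph)\}$ in $l^\infty([0,1]^d\times\cF)$.
\end{corollary}

For stationary fields, one further condition gives the finite dimensional convergence.

\begin{corollary}[Uniform FCLT]\label{cor2}
Let $\{X_t:t\in\Z^d\}$ be strictly stationary. Assume \textbf{(B1)}, \textbf{(B2)} and
\begin{enumerate}
\item[\textbf{(B3)}] $\alpha_{n^d}(\lceil\eta n\rceil)\to0$ as $n\to\infty$, for every $\eta>0$.
\end{enumerate}
Then $\{G_n(s,\ph)\}$ converges weakly in $l^\infty([0,1]^d\times\cF)$ to a tight centered Gaussian process $G$ with
\[\Cov(G(s,\ph),G(s',\psi))=\prod_{i=1}^d(s_i\wedge s_i')\sum_{t\in\Z^d}\Cov(\ph(X_0),\psi(X_t)).\]
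\end{corollary}

In particular, \textbf{(B1)} with $Q=2$ and \textbf{(B3)} hold if $\alpha_k(u)\le Kk^bu^{-da}$ with $a>\max(b,p/(p-2))$.

\begin{theorem}[Optimality]\label{opt}
Let $d\in\N$.
\begin{enumerate}
\item[\textbf{(i)}] Let $m\in\N$ and let $\omega:\N\to[1,\infty)$ tend to infinity. There are a strictly stationary field and a countable, uniformly bounded class $\cF$ with
\[\alpha_k(u)\le\omega(u)\Big(\frac k{u^d}\Big)^{m+1}\ \text{ for all }k,u,\qquad N_{[~]}(\ep,\cF,\|\cdot\|_\infty)=O(\ep^{-2m}),\]
such that $\{G_n(\ph)\}$ is neither asymptotically equicontinuous for $\|\cdot\|_\infty$ nor asymptotically tight in $l^\infty(\cF)$.
\item[\textbf{(ii)}] Let $2\le Q<p<\infty$ and $0<a(\frac1Q-\frac1p)\le\frac12$. There are an array with $\sup_k\alpha_k(u)\le u^{-da}$ and a class satisfying \textbf{(B2)} for which the left side of \eqref{eq:main} does not tend to zero as $n\to\infty$ and then $\delta\to0$.
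\end{enumerate}
\end{theorem}

Since $\alpha_k(u)\le1$, part \textbf{(i)} with $m+1\ge a$ shows that $K$ in \textbf{(B1)} cannot be replaced by $\omega(u)$, however large $a$ is. For power bounds, the remaining trade-off can be determined exactly.

\begin{corollary}[Dichotomy]\label{cor3}
Let $a>1$, $b\ge0$ and $D>0$. The following are equivalent.
\begin{enumerate}
\item[\textbf{(i)}] $\{G_n(\ph)\}$ is asymptotically tight in $l^\infty(\cF)$ for every array satisfying $\alpha_k(u)\le Kk^bu^{-da}$ for some $K$ and all $k,u$, and every uniformly bounded class with $N_{[~]}(\ep,\cF,\|\cdot\|_\infty)=O(\ep^{-D})$.
\item[\textbf{(ii)}] $b\le a$ or $D<2\lfloor a\rfloor$.
\end{enumerate}
\end{corollary}

\section{Applications}\label{Appl}

The first example is not strongly mixing and lies on the boundary $b=a$. The second revisits an application in \cite{Mohr}.

\subsection{Spacings of the sine process}

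Let $\Xi$ be the determinantal point process on $\R$ with kernel $\frac{\sin\pi(x-y)}{\pi(x-y)}$. Fix $\ell,m\in\N$ and let $X_t:=(\Xi-t)\cap[0,\ell+1]$, $t\in\Z$. By Corollary 4.2 of \cite{PDL}, the $\alpha$-coefficient between the restrictions of $\Xi$ to sets of Lebesgue measures $v,v'$ at distance greater than $u$ is at most $vv'/(\pi u)^2$. Hence $\alpha_k(u)\le K(k/u)^2$, and \textbf{(B1)} holds for any $Q<4$ and sufficiently large $p$.

The sequence is not strongly mixing. Smooth linear statistics $\sum_{x\in\Xi}f(x/n)$ are asymptotically Gaussian after centering, without normalization \cite{Spo,Sos}. For nonzero $f,g\ge0$ supported in disjoint compact intervals, the limits have covariance $-(2\pi^2)^{-1}\iint f(x)g(y)(x-y)^{-2}dx\,dy\ne0$.

For $z\in[0,\ell]^m$, let $\ph_z(X_t)$ count the points of $\Xi\cap[t,t+1)$ whose distances to the next $m$ points are at most $z_1,\dots,z_m$. The number of points in $[t,t+1)$ is an envelope with moments of all orders. Moreover, $\ph_z$ is increasing in $z$, and $z\mapsto E[\ph_z(X_0)]$ is the distribution function of a finite measure. So the bracketing numbers are $O(\ep^{-m})$, and \eqref{eq:main} holds for every $m$ and every $2\le Q<4$. The CLT for sums of local functionals in Theorem 3.1 of \cite{PDL} applies to each linear combination of the $\ph_z$ with positive limiting variance. By Corollary \ref{cor1}, $\{G_n(\ph_z)\}$ converges weakly to a Gaussian process.

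\subsection{Changepoint detection in a regression model}

Let $Y_t=\mu(X_t)+\sigma(X_t)e_t$, with i.i.d.\ regressors $X_t\in\R^m$ and strictly stationary innovations $e_t$ independent of them. The test in Section 3.2 of \cite{Mohr} is based on the sequential empirical process of $(Y_t,X_t)$ indexed by
\[\cF:=\{(y,x)\mapsto yI\{x\le z\}:z\in\R^m\}.\]
There an even $Q>m(2+\gamma)$ is needed, so the required moments and mixing rate both grow with $m$.

The $L^1$-bracketing numbers of $\cF$ are $O(\ep^{-m})$. Corollary \ref{cor2} therefore applies for every $m$, provided that $E|Y_0|^p<\infty$ for some $p>2$ and the innovations satisfy $\alpha_k(u)\le Kk^bu^{-a}$ with $a>\max(b,p/(p-2))$. For Gaussian innovations with covariances $O(u^{-a})$ and a spectral density bounded away from zero, one can take $b=1$. Indeed, the $\alpha$-coefficient is at most the largest canonical correlation \cite{KR}, and the cross-covariance matrix has operator norm $O(ku^{-a})$.

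\section{Proofs of main results}\label{Proofs}

Theorem \ref{conv} will follow by chaining from a maximal inequality for finite classes.

\begin{lemma}\label{max}
Assume \textbf{(B1)}. There are $C,\vartheta>0$, depending only on $d,K,a,Q,p$, with the following property. Let $\cH$ be a class of at most $N$ measurable functions with an envelope $F$ such that $\rho_{n,p}(F)\le1$, and let $\rho_{n,1}(h)\le\ep$ for all $h\in\cH$. Then
\[\Big\|\max_{h\in\cH}|G_n(h)|\Big\|_Q\le e^{C\sqrt{\log 2N}}\,(\ep+n^{-d/2})^\vartheta .\]
\end{lemma}

Two auxiliary lemmas are needed. The first shows that, with high probability, no function is exceptional on many weakly dependent blocks. The second shows that a large block sum can be recognized from few observations, and the larger the sum, the fewer are needed. Together they turn the factor $(k/u^d)^a$ into a tail bound.

Recall the covariance inequalities (see \cite{Dou}): if $\alpha=\alpha(\sigma(\xi),\sigma(\zeta))$ and $r>2$, then
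\begin{equation}\label{eq:cov}
|\Cov(\xi,\zeta)|\le4\alpha\|\xi\|_\infty\|\zeta\|_\infty,\qquad|\Cov(\xi,\zeta)|\le8\alpha^{1-2/r}\|\xi\|_r\|\zeta\|_r.
\end{equation}
Grothendieck's inequality, with Krivine's bound on the constant \cite{Kri}, gives
\[\Big|\sum_{i,j}c_{ij}\langle x_i,y_j\rangle\Big|\le2\max_{e_i,e'_j\in\{-1,1\}}\Big|\sum_{i,j}c_{ij}e_ie'_j\Big|\]
for every finite real matrix $(c_{ij})$ and all $x_i,y_j$ in a Euclidean unit ball. Let $A,A'$ be random subsets of a finite set with $|A|,|A'|\le\lambda$. Apply the inequality to indicator vectors of sets, with the joint law of $(A,A')$ minus the product of its marginals as the matrix. With the first bound in \eqref{eq:cov}, this gives
\begin{equation}\label{eq:groth}
E|A\cap A'|\le\sum_hP(h\in A)P(h\in A')+8\lambda\,\alpha(\sigma(A),\sigma(A')).
\end{equation}
This is a form of the Hilbert space covariance inequality of Dehling \& Philipp \cite{DP}.

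\begin{lemma}\label{count}
Let $A_1,\dots,A_R$ be random subsets of a set $\cH$ with $|\cH|\le N$. Suppose that for all $h$ and $i$
\[P(h\in A_i)\le\beta,\qquad\alpha\big(\sigma(A_1,\dots,A_i),\sigma(A_{i+1},\dots,A_R)\big)\le\alpha.\]
Let $\nu,L\in\N$ with $R^L>N$. Then the probability that some $h$ belongs to at least $\nu2^L$ of the sets is at most $LR^{\nu+4}(\beta^\nu+(\nu+8)\alpha)$.
\end{lemma}

\begin{proof}
For an interval $I\subset\{1,\dots,R\}$ and $l\ge0$, let $D_{I,l}$ be the set of those $h$ that belong to at least $\nu2^l$ of the $A_i$, $i\in I$. A union bound over $\nu$-tuples of indices gives
\[P(h\in D_{I,l})\le\beta':=R^\nu(\beta^\nu+\nu\alpha).\]
Put $\lambda_l:=NR^{-l}$ and let $E_l$ be the event that $|D_{I,l}|\le\lambda_l$ for all $I$. The event $E_0$ is certain, and on $E_L$ all $D_{I,L}$ are empty.

Let $D'_{I,l}:=D_{I,l}$ if $|D_{I,l}|\le\lambda_l$, and $D'_{I,l}:=\emptyset$ otherwise. This set is a function of $(A_i)_{i\in I}$. For disjoint adjacent intervals $I',I''$, \eqref{eq:groth} yields
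\[E|D'_{I',l}\cap D'_{I'',l}|\le(\beta'+8\alpha)\lambda_l.\]
Let $\Sigma_l$ be the sum of $|D'_{I',l}\cap D'_{I'',l}|$ over the at most $R^3$ such pairs. If $h\in D_{I,l+1}$, cutting $I$ after the $\nu2^l$-th occurrence of $h$ gives a pair with $h\in D_{I',l}\cap D_{I'',l}$. So on $E_l$ we have $|D_{I,l+1}|\le\Sigma_l$ for all $I$. By Markov's inequality,
\[P(E_l\setminus E_{l+1})\le P(\Sigma_l>\lambda_{l+1})\le R^4(\beta'+8\alpha).\]
Summing over $l=0,\dots,L-1$ proves the lemma.
\end{proof}

The next lemma combines Maurey's empirical method \cite{Pis} with the median of means \cite{NY}.

\begin{lemma}\label{sample}
Let $Y_t(h)$, $t\in B$, $h\in\cH$, be real random variables, where $|B|=v$ and $|\cH|\le N$. Let $\lambda,H>0$ and $0<\eta\le1$. There are a nonrandom set $U\subset B$ with
\[|U|\le17vH^2\lambda^{-2}\log_2(4N/\eta)\]
and measurable functions $\hat S(h)$ of $(Y_t(h))_{t\in U}$ such that
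\[P\Big(\max_h\Big|\hat S(h)-\sum_{t\in B}Y_t(h)\Big|>\lambda\Big)\le P\Big(\max_h\sum_{t\in B}Y_t(h)^2>H^2\Big)+\eta.\]
\end{lemma}

\begin{proof}
If $vH^2\le\lambda^2$, take $U=\emptyset$ and $\hat S=0$, and use the Cauchy--Schwarz inequality. Otherwise let $w:=\lceil16vH^2/\lambda^2\rceil\le17vH^2/\lambda^2$, and let $g$ be the least odd integer with $g\ge\log_2(N/\eta)$. Draw $g$ groups of $w$ sites uniformly from $B$, independently of each other and of the data. A group $t_1,\dots,t_w$ gives the estimate $(v/w)\sum_iY_{t_i}(h)$. Let $\hat S(h)$ be the median of the $g$ estimates.

Condition on data with $\max_h\sum_tY_t(h)^2\le H^2$. Each estimate is unbiased with variance at most $vH^2/w$, so its error exceeds $\lambda$ with probability at most $1/16$. The error of the median then exceeds $\lambda$ with probability at most $2^g16^{-g/2}\le\eta/N$. Thus the asserted inequality holds on average over the drawn sites, and hence for one fixed choice of them.
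\end{proof}

\begin{proof}[Proof of Lemma \ref{max}]
The inequality for $a$ in \textbf{(B1)} is strict, so $Q$ may be increased slightly. Assume therefore that $\kappa:=\frac12-\frac1Q>0$. Choose $Q<q<r<p$ and define $\vartheta>0$ such that
\[a\Big(\frac1q-\frac1r\Big)>\frac12,\qquad\frac1r=\vartheta+\frac{1-\vartheta}p,\qquad\vartheta\le\frac\kappa2.\]
This is possible with $q$ close to $Q$ and $r$ close to $p$. For a large constant $C_0$, put
\[j:=\lceil C_0\sqrt{\log_22N}\rceil,\quad R:=2^j,\quad L:=\lfloor j^{-1}\log_2N\rfloor+1,\quad\nu:=\lceil q/2\rceil,\quad m:=\nu2^L.\]
Then $R^L>N$, $R\ge2^{C_0}$ and $m\le2\nu R^{1/C_0^2}$. So $C_0$ can be fixed, independently of $N$, such that
\begin{equation}\label{eq:R}
4m\le R^{\kappa/2},\qquad L\le R,\qquad\log_22N\le R.
\end{equation}
Below, $C$ denotes constants that depend only on $d,K,a,Q,p$ and may change from line to line. Constant factors are absorbed into $R^C$. It suffices to prove the lemma with $R^C$ in place of the exponential.

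Let $n'$ be the power of two in $[n,2n)$, and put $T:=T_{n'}$. For $t\in T_n$ let
\[Y_t(h):=h(X_{n,t})-E[h(X_{n,t})],\qquad\bar F_t:=F(X_{n,t})+E[F(X_{n,t})],\]
and let both be zero on $T\setminus T_n$. For a box $B\subset T$ define $S_B(h):=\sum_{t\in B}Y_t(h)$, $M_B:=\max_h|S_B(h)|$ and
\[\Psi_B:=\max_h\Big(\frac1{|B|}\sum_{t\in B}|Y_t(h)|^r\Big)^{1/r},\qquad Z_B:=\max_h\frac1{|B|}\sum_{t\in B}|Y_t(h)|.\]

\textit{Step 1: one subdivision.} Let the side lengths of $B$ be powers of two, the largest being $\ell$. If $\ell<2R$, then
\begin{equation}\label{eq:base}
M_B\le|B|\Psi_B\le R^{d/2}|B|^{1/2}\Psi_B.
\end{equation}
If $\ell\ge2R$, cut $B$ across a longest side into consecutive congruent slabs $B_1,\dots,B_{2R}$, each with $v$ sites. It will be shown that
\begin{equation}\label{eq:step}
\|M_B\|_Q\le2m\Big(\sum_{i=1}^{2R}\|M_{B_i}\|_Q^Q\Big)^{1/Q}+R^C|B|^{1/2}\|\Psi_B\|_r.
\end{equation}

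Since $a(1-2/r)>1$, the series $\sum_uu^{d-1}\alpha_1(u)^{1-2/r}$ converges. By \eqref{eq:cov} and Jensen's inequality,
\[\|S_{B_i}(h)\|_2^2\le C\sum_{t\in B}\|Y_t(h)\|_r^2\le C|B|\,\|\Psi_B\|_r^2.\]
Also $W:=\max_h(\sum_{t\in B}Y_t(h)^2)^{1/2}\le|B|^{1/2}\Psi_B$. So with $\tau:=C|B|^{1/2}\|\Psi_B\|_r$, which may be assumed positive, we have $\|S_{B_i}(h)\|_2\le\tau$ and $\|W\|_r\le\tau$.

Fix $x\ge1$. Apply Lemma \ref{sample} to each slab with $\lambda=x\tau$, $H=x^{q/r}\tau$ and $\eta=x^{-q}$. Since $P(W>H)\le x^{-q}$, this gives sets $U_i\subset B_i$ and estimates $\hat S_i(h)$ with
\begin{gather}
|U_i|\le17vx^{-2(1-q/r)}\log_2(4Nx^q),\notag\\
P\Big(\max_h|\hat S_i(h)-S_{B_i}(h)|>x\tau\Big)\le2x^{-q}.\label{eq:err}
\end{gather}
Let $A_i:=\{h:|\hat S_i(h)|>2x\tau\}$. By \eqref{eq:err} and Chebyshev's inequality, $P(h\in A_i)\le3x^{-2}$.

Consider the $R$ sets $A_i$ with $i$ of a fixed parity. Any initial group of the corresponding slabs is $u$-separated from the remaining ones, where $u:=\ell/(2R)$, and $u^d\ge v/(2R)^d$. The set $A_i$ depends only on the observations in $U_i\cap T_n$. By \textbf{(B1)}, the mixing hypothesis of Lemma \ref{count} holds with
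\[\alpha=K\Big(17R(2R)^dx^{-2(1-q/r)}\log_2(4Nx^q)\Big)^a\le R^Cx^{-q}.\]
The last inequality uses \eqref{eq:R} and $2a(1-q/r)>q$. If all the $U_i$ are empty, the $A_i$ are nonrandom and the hypothesis is trivial. As $2\nu\ge q$, Lemma \ref{count} shows that the probability that some $h$ lies in $m$ sets of the same parity is at most $R^Cx^{-q}$.

For each $h$ take the $2m$-th largest of the numbers $|S_{B_i}(h)|$, and let $\Lambda$ be the maximum of these values over $h$. If $\Lambda>3x\tau$ and none of the events in \eqref{eq:err} occurs, then some $h$ lies in $2m$ of the $A_i$, and so in $m$ of the same parity. Hence
\[P(\Lambda>3x\tau)\le R^Cx^{-q}\quad\text{for all }x\ge1.\]
Since $q>Q$, it follows that $\|\Lambda\|_Q\le R^C\tau$. Together with $M_B\le2m\max_iM_{B_i}+2R\Lambda$, this proves \eqref{eq:step}.

\textit{Step 2: iteration.} Start from $\cP_0:=\{T\}$ and subdivide all boxes as in Step 1 for as long as possible. The resulting partition $\cP_l$ consists of $(2R)^l$ congruent boxes. Put
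\[\mu_l:=\Big(\sum_{B\in\cP_l}\|M_B\|_Q^Q\Big)^{1/Q},\qquad\psi_l:=\Big((2R)^{-l}\sum_{B\in\cP_l}E[\Psi_B^r]\Big)^{1/r}.\]
By \eqref{eq:step}, Minkowski's inequality and $Q<r$,
\[\mu_l\le2m\mu_{l+1}+R^C|T|^{1/2}(2R)^{-\kappa l}\psi_l.\]
On the last level the same bound holds without the first term, by \eqref{eq:base}.

H\"older's inequality gives $\Psi_B\le Z_B^\vartheta\Phi_B^{1-\vartheta}$, where $\Phi_B^p:=|B|^{-1}\sum_{t\in B}\bar F_t^p$. For $B\in\cP_l$ we have $Z_B\le(2R)^lZ_T$, and the average of $E[\Phi_B^p]$ over $\cP_l$ is at most $2^p$. A second use of H\"older's inequality, now for the expectation and the average over $\cP_l$, gives $\psi_l\le2((2R)^lE[Z_T])^\vartheta$. By \eqref{eq:R}, $2m(2R)^{\vartheta-\kappa}\le1/2$. Summing the resulting geometric series yields $\mu_0\le R^C|T|^{1/2}E[Z_T]^\vartheta$, that is,
\begin{equation}\label{eq:boot}
\Big\|\max_h|G_n(h)|\Big\|_Q\le R^CE[Z_T]^\vartheta.
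\end{equation}

\textit{Step 3: the size of $Z_T$.} Always $E[Z_T]\le2$. So \eqref{eq:boot}, applied to the class $\{|h|:h\in\cH\}$, gives $E\max_h|G_n(|h|)|\le R^C$. For the original class,
\[Z_T\le2\ep+n^{-d/2}\max_h|G_n(|h|)|.\]
Hence $E[Z_T]\le R^C(\ep+n^{-d/2})$. Inserting this into \eqref{eq:boot} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{conv}]
\textit{Step 1: the non-sequential process.} By scaling, assume $\rho_{n,p}(2F)\le1$ for all $n$. Put $N_j:=\sup_nN_{[~]}(2^{-j},\cF,\rho_{n,1})$ for $j\ge0$. This sequence is nondecreasing, and $\sqrt{\log 2N_j^2}=o(j)$ by \textbf{(B2)}. Fix $n$, and let $\pi_j\ph$ and $\Delta_j\ph$ be approximating and bounding functions at level $2^{-j}$. After truncation, $\Delta_j\ph\le2F$.

Let $J\ge0$ be the least integer with $2^{-J}\le n^{-d}$. For $0\le j\le J$ we have $n^{-d/2}\le2^{(1-j)/2}$. By Lemma \ref{max}, every class $\cH$ of at most $N_j^2$ functions with $|h|\le2F$ and $\rho_{n,1}(h)\le3\cdot2^{-j}$ satisfies
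\begin{equation}\label{eq:level}
\Big\|\max_{h\in\cH}|G_n(h)|\Big\|_Q\le C2^{-\vartheta j/4},
\end{equation}
with $C$ independent of $n$ and $j\le J$.

Let $j_0$ be the largest $j\in\{0,\dots,J\}$ with $2^{-j}\ge\delta\wedge1$. Then $2^{-j_0}\le2\delta+n^{-d}$. For every $\ph\in\cF$,
\[|G_n(\ph-\pi_{j_0}\ph)|\le\sum_{j=j_0+1}^J|G_n(\pi_j\ph-\pi_{j-1}\ph)|+|G_n(\Delta_J\ph)|+2n^{d/2}2^{-J}.\]
Inequality \eqref{eq:level} applies to the functions $\pi_j\ph-\pi_{j-1}\ph$ at level $j$ and to the functions $\Delta_J\ph$ at level $J$. Since $\cF$ has $\rho_{n,1}$-diameter at most one, it also applies at level $j_0$ to the functions $\pi_{j_0}\ph-\pi_{j_0}\psi$ with $\rho_{n,1}(\ph-\psi)<\delta$. Therefore
\begin{align*}
E^*\Big[\sup_{\rho_{n,1}(\ph-\psi)<\delta}|G_n(\ph-\psi)|^Q\Big]^{1/Q}&\le C\sum_{j\ge j_0}2^{-\vartheta j/4}+4n^{-d/2}\\
&\le C(\delta^c+n^{-c}).
\end{align*}

\textit{Step 2: the sequential process.} The array $(t/n,X_{n,t})$ has the same mixing coefficients. Its non-sequential empirical process at $\ph_s(y,x):=I\{y\le s\}\ph(x)$ equals $G_n(s,\ph)$.

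Group the points $s$ according to the position of $(\lfloor ns_i\rfloor/n)_{i\le d}$ in a grid of mesh $\ep/d$. There are at most $(1+d/\ep)^d$ groups. Within one group, the indicators $I\{t/n\le s\}$ agree outside a common set of at most $\ep n^d$ sites. By H\"older's inequality, the restriction of $F$ to such a set has $\rho_{n,1}$-seminorm at most $\ep^{1-1/p}$. Adding these restrictions to the bounding functions of $\cF$ shows that the class $\{\ph_s\}$ satisfies \textbf{(B2)}. In the same way,
\[\rho_{n,1}(\ph_s-\psi_{s'})\le\rho_{n,1}(\ph-\psi)+\big(d|s-s'|+d/n\big)^{1-1/p}.\]
Step 1 for this class gives \eqref{eq:main}, with a smaller $c$. For $\delta\ge1$, use that the class has bounded diameter.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
Theorem \ref{conv} and Markov's inequality give asymptotic equicontinuity for a totally bounded semimetric. Together with finite dimensional convergence, this implies weak convergence to a tight limit (Theorems 1.5.4 and 1.5.7 in \cite{VW}).
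\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
Here $\rho_{n,1}$ does not depend on $n$, so only finite dimensional convergence is left. As before, assume $Q>2$. By \eqref{eq:cov} the covariance series converge absolutely, and by dominated convergence the covariances of $G_n$ have the stated limits.

Let $\Sigma_n$ be a fixed finite linear combination of values $G_n(s,\ph)$. By \textbf{(B3)}, there are integers $m_n\to\infty$ such that $u_n:=\lceil n/m_n^2\rceil\to\infty$ and $m_n^d\alpha_{n^d}(u_n)\to0$. Place in $T_n$ a regular grid of $m_n^d$ cubes of side $\lfloor n/m_n\rfloor-u_n$, with corridors of width $u_n$. Let $\xi_i$ be the contribution of the $i$-th cube to $\Sigma_n$. The cubes cover all but $o(n^d)$ sites. Summability of the covariances thus gives $\|\Sigma_n-\sum_i\xi_i\|_2\to0$ and $\sum_iE[\xi_i^2]-E[\Sigma_n^2]\to0$.

Any family of at least two cubes splits into two $u_n$-separated families. Splitting repeatedly and using \eqref{eq:cov}, the characteristic function of $\sum_i\xi_i$ differs from that of a sum of independent copies by at most $16m_n^d\alpha_{n^d}(u_n)$. Finally, stationarity and \eqref{eq:main} with $s'=0$ give $\|\xi_i\|_Q\le Cm_n^{-d/2}$. Hence $\sum_iE|\xi_i|^Q\to0$, and Lyapunov's theorem applies.
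\end{proof}

\begin{proof}[Proof of Theorem \ref{opt}]
For \textbf{(i)}, a law with limited independence is constructed by matching moments and is then planted at many scales. Related uses of these two devices appear in \cite{BGP} and \cite{BP}, respectively.

\textit{Step 1: one cube.} Let $x\ge2$, let $\xi$ be uniform on $\{-1,1\}^V$, and put $Z:=V^{-1/2}\sum_t\xi_t$. Seek an even polynomial $w$ of degree at most $2m$ with
\[E\big[w(Z)Z^{2l}I\{|Z|\le1\}\big]=E\big[Z^{2l}\,\big|\,x\le|Z|\le2x\big],\quad l=0,\dots,m.\]
As $V\to\infty$, the matrix of this linear system converges to an invertible Gram matrix, by the CLT. The right sides are at most $(2x)^{2m}$. So for $V\ge V_0(x)$ there is a solution with $|w|\le C_mx^{2m}$ on $[-1,1]$, where $C_m\ge1$ depends only on $m$. Define
\[g:=1+\frac1{C_mx^{2m}}\left(\frac{I\{x\le|Z|\le2x\}}{P(x\le|Z|\le2x)}-w(Z)I\{|Z|\le1\}\right).\]
This is a probability density on $\{-1,1\}^V$, invariant under permutations and under $\xi\mapsto-\xi$. For large $V$ it is bounded by a constant $C(x)$, and
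\begin{equation}\label{eq:tail}
P_g(|Z|\ge x)\ge(C_mx^{2m})^{-1}.
\end{equation}

The function $g-1$ is orthogonal to $1,Z,\dots,Z^{2m+1}$. The symmetrization of $\xi_1\cdots\xi_l$ is a polynomial of degree $l$ in $Z$. Hence $g_l:=E[g\,\xi_1\cdots\xi_l]=0$ for $1\le l\le2m+1$. By Parseval's identity, the marginal density $g^{(k)}$ of $k$ coordinates satisfies
\[E[(g^{(k)}-1)^2]=\sum_{l\ge2m+2}\binom klg_l^2\le\Big(\frac kV\Big)^{2m+2}\sum_l\binom Vlg_l^2\le C(x)^2\Big(\frac kV\Big)^{2m+2}.\]
So this marginal is within total variation distance $C(x)(k/V)^{m+1}$ of the uniform law.

\textit{Step 2: the field.} Let $X_t:=(\xi_t^{ij}:i\in\N,\ 1\le j\le2^{2mi})$, where the layers $i=1,2,\dots$ are independent and are built as follows. For an integer $n_i$ chosen below, use Step 1 with $x=2^i$ and $V=n_i^d$. Mark the sites of $\Z^d$ independently with probability $(4n_i)^{-d}$. If $t$ is marked and no other site within distance $n_i$ is marked, call $t+T_{n_i}$ a \textit{patch}. Patches are disjoint. Given the marks, let the signs $\xi_t^{ij}$ have density $g$ on each patch and be uniform elsewhere, independently over $j$, patches and remaining sites. The field is strictly stationary, and the $X_t$ are uniform and pairwise independent.

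Let $S,S'$ be $u$-separated with at most $k$ sites each. The $i$-th layer at $t$ can be generated from independent variables attached to the sites within distance $2n_i$ of $t$. So its restrictions to $S$ and $S'$ are independent if $u>4n_i$. For any $u$, condition on the marks and add the bounds of Step 1 over $j$ and over patches. This shows that the law of the layer on $S\cup S'$ is within total variation distance $c_i(k/n_i^d)^{m+1}$ of the uniform law, with $c_i$ not depending on $n_i$. It is then within three times that distance of the product of its marginals on $S$ and $S'$. Total variation is subadditive over independent layers, so
\[\alpha_k(u)\le\Big(\frac k{u^d}\Big)^{m+1}\sum_{i:\,u\le4n_i}3c_i\Big(\frac u{n_i}\Big)^{d(m+1)}.\]
Since $\omega\ge1$ and $\omega(u)\to\infty$, increasing $n_i$ can be chosen so large that the $i$-th summand is at most $2^{-i}\omega(u)$ for all $u\le4n_i$. This gives the required mixing bound.

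\textit{Step 3: the class.} Let $\ph_{ij}(X_t):=2^{-i}\xi_t^{ij}$, and let $\cF$ consist of these functions and zero. Then
\[N_{[~]}(\ep,\cF,\|\cdot\|_\infty)\le1+\sum_{i:\,2^{-i}\ge\ep}2^{2mi}=O(\ep^{-2m}).\]
With probability at least $4^{-d}(1-(3/4)^d)\ge4^{-d-1}$, layer $i$ has exactly one mark in $\{1-n_i,\dots,2n_i\}^d$ and this mark lies in $T_{n_i}$. Then $T_{2n_i}$ contains a patch. Given such marks, the sum of $\xi_t^{ij}$ over this patch is symmetric and independent of the sum over the rest of $T_{2n_i}$. By \eqref{eq:tail}, each event $\{|G_{2n_i}(\ph_{ij})|\ge2^{-d/2}\}$ has conditional probability at least $(2C_m2^{2mi})^{-1}$. These events are conditionally independent over $j$. Hence, for all $i$,
\begin{equation}\label{eq:fail}
P\Big(\max_j|G_{2n_i}(\ph_{ij})|\ge2^{-d/2}\Big)\ge4^{-d-1}\big(1-e^{-1/(2C_m)}\big).
\end{equation}
As $\|\ph_{ij}\|_\infty=2^{-i}$, asymptotic equicontinuity fails.

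If $G_n$ were asymptotically tight, there would be finite partitions of $\cF$ such that the largest oscillation of $G_n$ on a cell is asymptotically as small in probability as desired (Theorem 1.5.6 in \cite{VW}). Each infinite cell contains functions for which $\|G_n(\ph)\|_2=\|\ph\|_\infty$ is arbitrarily small. For large $i$, all $\ph_{ij}$ lie in infinite cells. This contradicts \eqref{eq:fail} and proves \textbf{(i)}.

For \textbf{(ii)}, let all variables in row $n$ be equal, with value $n$ with probability $\beta_n:=n^{-da}/2$ and value $0$ otherwise. Then $\alpha_k(u)\le\sup_{n>u}\beta_n\le u^{-da}$. Let $\cF$ consist of zero and the functions $\ph_n:=\beta_n^{-1/p}I_{\{n\}}$, with envelope $F:=\sum_n\ph_n$. We have $\rho_{n,p}(F)=1$, $N_{[~]}(\ep,\cF,\rho_{n,1})\le2$ and $\rho_{n,1}(\ph_n)\to0$. However,
\[\|G_n(\ph_n)\|_Q\ge\tfrac12n^{d/2}\beta_n^{1/Q-1/p}\ge\tfrac14.\qedhere\]
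\end{proof}

\begin{proof}[Proof of Corollary \ref{cor3}]
If $b\le a$, Theorem \ref{conv} applies with $Q=2$ and large $p$. It gives bounded variances and equicontinuity for the totally bounded metric $\|\cdot\|_\infty$, and hence tightness.

Put $m:=\lfloor a\rfloor$, and suppose that $b>a$ and $D\ge2m$. Use Theorem \ref{opt}\,\textbf{(i)} with $\omega(u):=u^{d(1-a/b)(m+1-a)}$. If $k^b\ge u^{da}$, the bound $\alpha_k(u)\le k^bu^{-da}$ is trivial. Otherwise $k/u^d\le u^{-d(1-a/b)}$, so that
\[\alpha_k(u)\le\omega(u)(k/u^d)^{m+1}\le(k/u^d)^a\le k^bu^{-da}.\]
Thus statement \textbf{(i)} of the corollary fails.

For the remaining case $D<2m$, the largest gap argument of \cite{AP,Mohr} suffices. Let $\|h\|_\infty\le1$, $Y_t:=h(X_{n,t})-E[h(X_{n,t})]$ and
\[A_l:=\sum_{t_1,\dots,t_l\in T_n}|E[Y_{t_1}\cdots Y_{t_l}]|,\]
so that $A_1=0$. For a nonconstant tuple, let $u$ be the largest gap between consecutive values in any coordinate. The tuple has diameter at most $lu$ and splits into two $u$-separated groups. Two of its sites differ by exactly $u$ in some coordinate, so there are at most $Cn^du^{d(l-1)-1}$ such tuples. By \eqref{eq:cov},
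\[A_l\le C\sum_{i=2}^{l-2}A_iA_{l-i}+Cn^d\Big(1+\sum_{u=1}^nu^{d(l-1-a)-1}\Big).\]
For $2\le l\le2m$ the last term is $O(n^{dl/2})$, because $a>1$ and $a\ge l/2$. Induction gives $A_{2m}\le Cn^{dm}$. Hence $\|G_n(h)\|_{2m}\le C\|h\|_\infty$ for all bounded $h$. The paths of $G_n$ are continuous for $\|\cdot\|_\infty$, and $\int_0^1N_{[~]}(\ep,\cF,\|\cdot\|_\infty)^{1/(2m)}d\ep<\infty$. Chaining in $L^{2m}$ (Theorem 2.2.4 in \cite{VW}) now gives asymptotic equicontinuity, and hence tightness.
\end{proof}

\end{document}
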